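# Taylorized Training Revisited: A Short Proof of the Approximation Theorem at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Bai, Krause, Wang, Xiong and Socher (2020) that training the $k$-th order Taylor expansion of a two-layer network of width $m$ approximates training the network itself with error $O(m^{-k/2})$. The original proof first shows that both models converge exponentially fast, using the theory of Neural Tangent Kernels (NTKs). Ours needs no convergence theory. It uses the energy identity of gradient flow, Taylor's theorem, and one scalar Gronwall inequality. It also (1) removes the assumption that the NTK has full rank, and (2) applies at every width and step-size, with explicit constants. When the NTK does have full rank, a separate argument extends the bound to the entire trajectory, answering a question of Bai et al.

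## 1 Introduction

Much of the theory of deep learning rests on comparing a neural network with a more tractable model. The best-studied such model is the linearization at initialization, which a network of width $m$ follows during training up to an error $O(m^{-1/2})$ (Lee et al., 2019; Chizat et al., 2019).

At practical widths this error can be large. Bai et al. (2020) therefore proposed *Taylorized training*, which replaces the linearization by the Taylor polynomial of order $k$. Their main theorem states that, for two-layer networks on a fixed time interval, the error improves to $O(m^{-k/2})$ in both the weights and the predictions. Their proof, the only one we know for general $k$, goes through the global convergence of both models. Yet two trajectories can stay close whether or not either one fits the data, which suggests that there is a more direct route.

This paper supplies one. Our contributions are the following.

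- We prove the theorem in three short steps, without kernels or a bootstrap argument. A single quantity, the largest distance between corresponding neurons, controls the weights and the predictions on all inputs at once.
- The proof gives a stronger statement. The bound is deterministic given the initial loss, holds at every width and step-size, and does not involve the sample size, the input dimension, or the spectrum of the NTK.
- As a complement, we show that under the original assumptions the same rate holds for all time. The proof of the main theorem does not use this part.

**Paper organization.** Section 2 fixes the setting, and Section 3 reviews the existing proof. Section 4 presents the results, and Section 5 discusses related work. The formal statement and complete proof of the main theorem are in Appendix A. The extension to all time is in Appendix B.

## 2 Preliminaries

We work in the setting of Bai et al. (2020). The network is

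$$
f_W(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(w_r^\top x),\qquad \|x\|=1,
$$

with trainable weights $W=[w_1,\dots,w_m]\in\mathbb R^{d\times m}$ and fixed signs $a_r$. Fix $k\ge1$ and an initialization $W_0$, and let $p_{r,x}$ be the Taylor polynomial of $\sigma$ of order $k$ at the point $w_{r,0}^\top x$. The Taylorized model with weights $V=[v_1,\dots,v_m]$ is

$$
f^{(k)}_V(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,p_{r,x}(v_r^\top x).
$$

**Initialization and training.** The random initialization draws $a_r\sim\mathrm{Unif}\{\pm1\}$ and $w_{r,0}\sim\mathsf N(0,I_d)$ independently. Let $\mathbb E_{\mathcal D}$ denote the average over a training set $\{(x_i,y_i)\}_{i\le n}$ with unit inputs. The residuals of the two models are

$$
g=f_W(x)-y,\qquad h=f_V^{(k)}(x)-y .
$$

*Full training* $W_t$ and *Taylorized training* $V_t$ are the gradient flows of $\frac12\mathbb E_{\mathcal D}[g^2]$ and $\frac12\mathbb E_{\mathcal D}[h^2]$ with step-size $\eta_0$, started at $V_0=W_0$. Neuron by neuron,

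$$
\dot w_r=-\frac{\eta_0a_r}{\sqrt m}\,\mathbb E_{\mathcal D}\big[g\,\sigma'(w_r^\top x)\,x\big],
\qquad
\dot v_r=-\frac{\eta_0a_r}{\sqrt m}\,\mathbb E_{\mathcal D}\big[h\,p_{r,x}'(v_r^\top x)\,x\big].
\tag{1}
$$

We omit the time index when it is clear.

## 3 The Kernel-Based Proof and Its Limitations

### 3.1 Coupling through convergence

The proof of Bai et al. (2020, Appendix A) rests on three lemmas.

1. The first imports the convergence theory of Lee et al. (2019). If the limiting NTK has full rank and $m$ is large, then the Jacobian is locally bounded and Lipschitz, the kernel is stable, and the residual decays exponentially.
2. The second establishes the Jacobian bounds for the Taylorized model and invokes the convergence argument again.
3. The third integrates the decaying residuals to bound the movement of each neuron in both models.

The proof then derives coupled differential inequalities for the weight error and the residual error, and applies Gronwall's inequality. A further evolution equation handles test inputs.

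### 3.2 What can be removed

Two parts of this argument are avoidable.

1. **Convergence.** It is the deepest ingredient and the reason for the full-rank assumption. On a bounded time interval, the energy identity of gradient flow can replace it.
2. **Dynamics in function space.** The predictions are determined by the weights, so they need no evolution equations of their own.

For $k=1$, Chizat et al. (2019, Theorem 2.2) already obtain a finite-time result without convergence, using the energy identity to confine the weights to a Euclidean ball. Such a ball is not enough for $k\ge2$. In the present scaling its radius is constant, and moving a single neuron by a constant generally leaves a Taylor remainder of order $m^{-1/2}$, whatever $k$ is. We therefore substitute the energy bound back into (1), which gives a bound for each neuron, and compare the flows neuron by neuron.

## 4 Theoretical Results

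Our main result is the theorem of Bai et al., without its conditions on the kernel, the width and the step-size.

**Theorem 1** (Coupling on a fixed horizon: informal version). *Let $\sigma$ be smooth. For all $\eta_0,t_0>0$ and every width $m$, with high probability,*

$$
\sup_{t\le t_0}\|W_t-V_t\|_F\le O(m^{-k/2}),\qquad
\sup_{t\le t_0}\,\sup_{\|x\|=1}\big|f_{W_t}(x)-f^{(k)}_{V_t}(x)\big|\le O(m^{-k/2}).
$$

The exponent comes from a simple count. Each neuron moves by $O(m^{-1/2})$, so Taylorization changes its slope by $O(m^{-k/2})$ and its value by $O(m^{-(k+1)/2})$. Summing $m$ values with weights $\pm m^{-1/2}$ changes the output by $O(m^{-k/2})$. Slopes and outputs are all that enter (1).

Bai et al. (2020, Appendix A.1) ask whether the approximation persists along the entire trajectory. It does, under the assumptions they made.

**Theorem 2** (Coupling for all time: informal version). *If in addition the limiting NTK has full rank and $m$ is sufficiently large, then Theorem 1 holds with $t_0=\infty$.*

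The formal versions are Theorem 3 in Appendix A and Theorem 4 in Appendix B.

## 5 Related Work

**Taylorized and other higher-order models.** The closest work is Bai et al. (2020). Besides the theorem itself, we take from it the view of $f^{(k)}$ as a network with activations $p_{r,x}$, the use of individual neuron movements to bound the Taylor remainder, and the idea of closing with Gronwall's inequality. Huang and Yau (2019) obtain approximations of arbitrary order for a different surrogate, a truncated hierarchy of kernels.

**Linearized training on a finite horizon.** The energy bound in our first step is classical. In lazy training it is used by Chizat et al. (2019) and stated explicitly by Boix-Adserà and Littwin (2023). Both papers treat $k=1$. Bounding a neuron's speed by the residual appears in Du et al. (2018). Comparing two systems through the largest distance between corresponding neurons is familiar from mean-field analyses (Mei et al., 2018).

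**Linearized training for all time.** For $k=1$, bounds uniform in time are due to Lee et al. (2019) and Chizat et al. (2019, Theorem 2.4). Appendix B follows them in comparing residual equations, and it includes the standard convergence argument of Du et al. (2018). Its additional point is that the gap between the two moving kernels depends on the weight error only through a factor $m^{-1/2}$, so this dependence can be absorbed.

## 6 Conclusion

On a fixed horizon, the agreement between Taylorized and full training follows from the smoothness of the activation and the dissipation of the loss. A full-rank kernel is not needed there, and when it is available it makes the agreement last for all time. Both results concern gradient flow in the NTK parameterization. They do not address the large learning rates used in the experiments of Bai et al.

## A Proof of Theorem 1

### A.1 Formal statement of Theorem 1

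We need only the smoothness assumption of Bai et al., with its two constants merged into one.

**Assumption 1** (Smooth activation). The function $\sigma$ is $k$ times continuously differentiable. For some $C\ge1$, we have $|\sigma'|\le C$, and both $\sigma'$ and $\sigma^{(k)}$ are $C$-Lipschitz.

**Theorem 3** (Formal version of Theorem 1). *Let Assumption 1 hold, let $m\ge1$ and $\eta_0,t_0>0$, and suppose that $\mathbb E_{\mathcal D}[(f_{W_0}(x)-y)^2]\le R^2$ for some $R\ge0$. Set*

$$
T=\eta_0t_0,\qquad B=1+CRT\big(1+(R\sqrt T)^k\big),\qquad K=CB^{k+1}e^{C(C+R)T}.
$$

*Then for all $t\le t_0$ and all unit vectors $x$,*

$$
\|W_t-V_t\|_F\le Km^{-k/2},\qquad \big|f_{W_t}(x)-f^{(k)}_{V_t}(x)\big|\le Km^{-k/2}.
$$

*For any $\delta\in(0,1)$, the random initialization satisfies the hypothesis with probability at least $1-\delta$ for the width-independent choice*

$$
R^2=\big(\mathbb E_{Z\sim\mathsf N(0,1)}[\sigma(Z)^2]+\mathbb E_{\mathcal D}[y^2]\big)/\delta .
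$$

**Remark on the original statement.** As in Lee et al. (2019), the constant depends on the failure probability. Nothing is lost relative to Bai et al.: their proof works on an event where the initial residual is bounded by a constant, and Theorem 3 applies at every point of that event. Summing the loss over the data instead of averaging it only rescales $\eta_0$.

### A.2 Proof of Theorem 3

Rescale time so that $\eta_0=1$ and $t\in[0,T]$. Since $\sigma^{(k)}$ is $C$-Lipschitz, Taylor's theorem gives, whenever $\|x\|=1$ and $\|v-w_{r,0}\|\le\rho$,

$$
|(\sigma-p_{r,x})(v^\top x)|\le C\rho^{k+1},\qquad |(\sigma'-p'_{r,x})(v^\top x)|\le C\rho^k. \tag{2}
$$

**Step 1: each neuron moves little.** The energy identity $\frac{d}{dt}\mathbb E_{\mathcal D}[h^2]=-2\|\dot V\|_F^2$ and the Cauchy–Schwarz inequality give

$$
\mathbb E_{\mathcal D}|h|\le R,\qquad \|V_t-W_0\|_F\le\Big(t\int_0^t\|\dot V_s\|_F^2\,ds\Big)^{1/2}\le R\sqrt T .
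$$

(The same bound holds for $W_t$. As both vector fields are locally Lipschitz, both flows exist uniquely for all time.) By (2), we have $|p'_{r,x}(v_r^\top x)|\le C+C(R\sqrt T)^k$. Integrating the equation for $v_r$ in (1) therefore gives

$$
\|v_r-w_{r,0}\|\le B/\sqrt m\qquad\text{for all } r. \tag{3}
$$

**Step 2: one quantity controls every error.** Put

$$
D_t=\sqrt m\,\max_r\|w_{r,t}-v_{r,t}\|,\qquad \varepsilon=B^{k+1}m^{-k/2},
$$

so that $\|W_t-V_t\|_F\le D_t$. In each neuron, first replace $w_r$ by $v_r$, using that $\sigma$ and $\sigma'$ are $C$-Lipschitz. Then replace $\sigma$ by $p_{r,x}$, using (2) with $\rho=B/\sqrt m$ and $B\ge1$. For every unit vector $x$, this yields

$$
\big|f_W(x)-f_V^{(k)}(x)\big|\le\sqrt m\,\max_r\big|\sigma(w_r^\top x)-p_{r,x}(v_r^\top x)\big|\le C(D_t+\varepsilon), \tag{4}
$$

$$
\big|\sigma'(w_r^\top x)-p'_{r,x}(v_r^\top x)\big|\le C\big(D_t/\sqrt m+\varepsilon\big). \tag{5}
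$$

**Step 3: that quantity stays small.** Subtract the two equations in (1) and write $g\sigma'-hp'=(g-h)\sigma'+h(\sigma'-p')$. By (5),

$$
\sqrt m\,\|\dot w_r-\dot v_r\|\le C\,\mathbb E_{\mathcal D}|g-h|+C\big(D_t/\sqrt m+\varepsilon\big)\,\mathbb E_{\mathcal D}|h|. \tag{6}
$$

By (4) and Step 1, the right side is at most $C(C+R)(D_t+\varepsilon)$. Integrating and maximizing over $r$, we get

$$
D_t+\varepsilon\le\varepsilon+C(C+R)\int_0^t(D_s+\varepsilon)\,ds .
$$

Gronwall's inequality gives $D_t+\varepsilon\le\varepsilon e^{C(C+R)T}$, that is, $C(D_t+\varepsilon)\le Km^{-k/2}$. Both claimed bounds now follow from Step 2.

Finally, the signs $a_r$ are independent and centered, and $w_{r,0}^\top x\sim\mathsf N(0,1)$. Hence $\mathbb E_{\mathcal D}[(f_{W_0}(x)-y)^2]$ has expectation $\mathbb E[\sigma(Z)^2]+\mathbb E_{\mathcal D}[y^2]$, which is finite because $\sigma$ is Lipschitz. Markov's inequality gives the last assertion. ∎

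## B Proof of Theorem 2

### B.1 Formal statement of Theorem 2

Let $J_t,H_t\in\mathbb R^{n\times dm}$ be the matrices with rows $n^{-1/2}\nabla_W f_{W_t}(x_i)$ and $n^{-1/2}\nabla_V f^{(k)}_{V_t}(x_i)$, respectively. We now restore the other assumption of Bai et al.

**Assumption 2** (Full-rank NTK). As $m\to\infty$, the kernel $nJ_0J_0^\top$ converges in probability to a matrix $\Theta\succeq\lambda_{\min}I$, where $\lambda_{\min}>0$.

**Theorem 4** (Formal version of Theorem 2). *Let Assumption 1 hold. Suppose that $\mathbb E_{\mathcal D}[(f_{W_0}(x)-y)^2]\le R^2$ and $J_0J_0^\top\succeq4\lambda I$ for some $R\ge0$ and $\lambda>0$. Set*

$$
B=1+\frac{2CR}{\lambda},\qquad A=CR\Big(\frac1\lambda+\frac{3C^2}{\lambda^2}\Big),\qquad K=C(2A+1)B^{k+1}.
$$

*If $\sqrt m\ge\max\{B,\ 2CB/\sqrt\lambda,\ 2A\}$, then both bounds of Theorem 3 hold with this $K$ for every $\eta_0>0$ and all $t\ge0$.*

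Under Assumption 2, the condition on $J_0$ holds for $\lambda=\lambda_{\min}/(8n)$ with probability tending to one. With $R$ as in Theorem 3, the conclusion therefore holds with probability at least $1-2\delta$ for all sufficiently large $m$.

### B.2 Proof of Theorem 4

Again take $\eta_0=1$. Let $\mathbf g_t,\mathbf h_t\in\mathbb R^n$ be the vectors of training residuals divided by $\sqrt n$. Then $\mathbb E_{\mathcal D}|h|\le\|\mathbf h\|$, $\mathbb E_{\mathcal D}|g-h|\le\|\mathbf g-\mathbf h\|$, and

$$
\dot{\mathbf g}=-JJ^\top\mathbf g,\qquad \dot{\mathbf h}=-HH^\top\mathbf h .
$$

The matrices $J_t$, $H_t$ and their differences consist of blocks $(nm)^{-1/2}a_rs_{ir}x_i^\top$ with scalars $s_{ir}$. Any such matrix has Frobenius norm, and hence operator norm, at most $\max_{i,r}|s_{ir}|$.

**Step 1: both flows converge.** Let $\rho=B/\sqrt m\le1$, and let $\tau\in(0,\infty]$ be the first time at which $\max_r\|v_r-w_{r,0}\|=\rho$. For $t<\tau$, Assumption 1 and (2) give

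$$
|p'_{r,x}(v_r^\top x)|\le2C,\qquad |p'_{r,x}(v_r^\top x)-\sigma'(w_{r,0}^\top x)|\le C\rho^k+C\rho\le\sqrt\lambda .
$$

Thus $\|H_t\|\le2C$ and $\|H_t-J_0\|\le\sqrt\lambda$. The latter implies $H_tH_t^\top\succeq\lambda I$, so $\|\mathbf h_t\|\le Re^{-\lambda t}$. Integrating (1) gives

$$
\|v_r-w_{r,0}\|\le\frac{2CR}{\lambda\sqrt m}=\frac{B-1}{\sqrt m}\qquad\text{for } t<\tau,
$$

and continuity forces $\tau=\infty$. The same argument with $\sigma$ in place of $p_{r,x}$ shows that $\|J_t\|\le C$, $J_tJ_t^\top\succeq\lambda I$ and $\|w_r-w_{r,0}\|\le\rho$ for all $t$.

In particular, (3) holds for all time with the present $B$. So do (4)–(6), with $\varepsilon=B^{k+1}m^{-k/2}$, since their derivation used only (1)–(3) and Assumption 1. Moreover, $D:=\sup_{t\ge0}D_t\le2B$ is finite.

**Step 2: absorbing the error.** Put $\gamma=C(D/\sqrt m+\varepsilon)$. By (5), we have $\|J_t-H_t\|\le\gamma$, and hence $\|J_tJ_t^\top-H_tH_t^\top\|\le3C\gamma$. The difference $\mathbf e=\mathbf g-\mathbf h$ starts at zero and satisfies

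$$
\dot{\mathbf e}=-JJ^\top\mathbf e-(JJ^\top-HH^\top)\,\mathbf h .
$$

Since $JJ^\top\succeq\lambda I$, the homogeneous equation contracts at rate $\lambda$. Variation of constants gives

$$
\|\mathbf e_t\|\le\int_0^te^{-\lambda(t-s)}\,3C\gamma\,Re^{-\lambda s}\,ds=3CR\gamma\,te^{-\lambda t}.
$$

Inserting this bound into (6) and integrating, we obtain

$$
D\le R\gamma\int_0^\infty(3C^2t+1)e^{-\lambda t}\,dt=A\Big(\frac D{\sqrt m}+\varepsilon\Big)\le\frac D2+A\varepsilon .
$$

Therefore $D\le2A\varepsilon$. The two claimed bounds follow from $\|W_t-V_t\|_F\le D$ and (4). ∎
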